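# One Local Step Beats Two: The Round Complexity of Locally Normalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAdaMFed (Yan et al., 2025) normalizes every local stochastic direction and lets the server average the resulting unit vectors. Its guarantee depends on the number of participating clients and the number $K$ of local steps only through their product, and it saturates at $\mathcal O(\epsilon^{-3})$ rounds. We ask whether clients and local steps really are interchangeable, and show that they are not. Under sample-wise smoothness and full participation, the round complexity of the unmodified algorithm, optimized over its stepsizes and the number of clients, is $\Theta(\epsilon^{-3})$ for every fixed $K\ge2$ but $\tilde\Theta(\epsilon^{-8/3})$ for $K=1$. With one local step, the control variate symmetrizes the noise, and the averaged unit vector approximates the gradient of an energy distance. Without sample-wise smoothness, nontransitive noise restores the exponent $3$. Finally, two small changes give $\tilde{\mathcal O}(\epsilon^{-2})$ rounds and $\tilde{\mathcal O}(\epsilon^{-4})$ samples for every $K$, with no momentum and no knowledge of problem parameters.

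## 1 Introduction

In federated learning (FL), clients train a shared model while keeping their data. The constants that determine a good stepsize are then hard to measure, which makes normalized updates attractive. PAdaMFed (Yan et al., 2025) adds local normalization and momentum to SCAFFOLD (Karimireddy et al., 2020). It finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ samples and $\mathcal O(\epsilon^{-3})$ rounds, without problem-specific tuning or heterogeneity bounds.

A recent method based on local clipping needs only $\mathcal O(\epsilon^{-2})$ rounds (Pan et al., 2026). To our knowledge, no lower bound says whether this gap is real. The analysis of PAdaMFed treats all disagreement among local directions as error, so it cannot distinguish an extra client from an extra local step.

The algorithm does distinguish them. Before normalizing, a client subtracts the average of its $K$ previous stochastic gradients from one new stochastic gradient. For independent standard exponential variables,

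$$\mathbb P\Big(Y>\frac{Y_1+\dots+Y_K}{K}\Big)=\Big(1+\frac1K\Big)^{-K},$$

which equals $1/2$ only at $K=1$. Averaging makes the control variate more accurate, but it biases the sign of the difference. This leads to our question: *how many rounds does PAdaMFed really need, and does the answer depend on $K$?*

### 1.1 Main Contributions

1) **A faster rate for the same algorithm.** With $K=1$ and enough clients, problem-parameter-free stepsizes give $\tilde{\mathcal O}(\epsilon^{-8/3})$ rounds. The noise may be skewed, discrete, state-dependent and different across clients.

2) **Matching lower bounds.** These hold for every number of clients and all constant stepsizes.
   - For $K=1$, the exponent $8/3$ cannot be improved.
   - For every fixed $K\ge2$, $\Omega(\epsilon^{-3})$ rounds are necessary, even with additive noise.
   - Without sample-wise smoothness, $K=1$ also needs $\tilde\Omega(\epsilon^{-3})$ rounds.

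3) **Removal of both obstacles.** Pairing each new gradient with a single old one extends the exponent $8/3$ to all $K$. If the server also normalizes the average, the exponent becomes $2$ and momentum is unnecessary.

## 2 Problem Setup

There are $N$ clients, all of which participate in every round. They minimize

$$f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i}F(\theta;\xi_i),\qquad \theta\in\mathbb R^d .$$

All samples are independent, $\|\cdot\|$ is the Euclidean norm, and $f(\theta^0)-\inf f\le\Delta$. We use the assumptions of Yan et al. (2025), with the same numbering.

**Assumption 1** (Sample-Wise Smoothness). *Every $\nabla F(\cdot\,;\xi_i)$ is $L$-Lipschitz.*

**Assumption 2** (Standard Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 3** (Stochastic Gradient). *For all $i$ and $\theta$, $\mathbb E\nabla F(\theta;\xi_i)=\nabla f_i(\theta)$ and $\mathbb E\|\nabla F(\theta;\xi_i)-\nabla f_i(\theta)\|^2\le\sigma^2$.*

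Heterogeneity is unrestricted. We also keep their performance measure,

$$\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\| .$$

Write $M=NK$ and $n(v)=v/\|v\|$, with $n(0)=0$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 3 Algorithm Development

### 3.1 PAdaMFed

Fix $\gamma,\eta>0$ and $\beta\in(0,1]$. For $0\le k<K$, let

$$X_i^{t,k}=\nabla F(\theta_i^{t,k};\xi_i^{t,k}),\qquad c_i^t=\frac1K\sum_kX_i^{t,k},\qquad c^t=\frac1N\sum_ic_i^t .$$

Round $-1$ takes all its samples at $\theta^0$ and sets $g^{-1}=c^{-1}$. Round $t\ge0$ starts from $\theta_i^{t,0}=\theta^t$ and computes

$$g_i^{t,k}=\beta\big(X_i^{t,k}-c_i^{t-1}+c^{t-1}\big)+(1-\beta)g^{t-1},\qquad \theta_i^{t,k+1}=\theta_i^{t,k}-\eta\,n(g_i^{t,k}),\tag{1}$$

$$u^t=\frac1M\sum_{i,k}n(g_i^{t,k}),\qquad \theta^{t+1}=\theta^t-\gamma u^t,\qquad g^t=\beta c^t+(1-\beta)g^{t-1}.\tag{2}$$

This is Algorithm 1 of Yan et al. (2025) under full participation.

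### 3.2 Pairing and Renormalization

**PAdaMFed-P** (paired) replaces $c_i^{t-1}$ in (1) by the single gradient $X_i^{t-1,k}$. Each client stores $K$ vectors, and communication is unchanged. *For $K=1$, PAdaMFed-P is exactly PAdaMFed.*

**PAdaMFed-PN** is PAdaMFed-P with $\beta=1$ and the server step $\theta^{t+1}=\theta^t-\gamma\,n(u^t)$.

## 4 Theoretical Results and Comparisons with Prior Work

### 4.1 Theoretical Results

**Theorem 1.** *Let Assumptions 1 and 3 hold and let $\beta T\ge1$. Take any $\nu\ge L\gamma+L\eta(K-1)+\sigma/\sqrt M$, and set*

$$A=\frac{\Delta}{\gamma T}+\frac{\sqrt{L\Delta}}{\beta T}+\nu,\qquad \lambda=\log\Big(e+\frac\sigma\nu\Big).$$

*Then PAdaMFed-P, and in particular PAdaMFed with $K=1$, satisfies*

$$\mathrm{Err}\lesssim A+\sqrt{A\Big(\beta\sigma+\frac{\lambda L\gamma}{\beta}\Big)} .$$

*For $\gamma=T^{-1/2}$, $\eta=\gamma/K$, $\beta=T^{-1/4}$ and $M\ge T$, this gives*

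$$\mathrm{Err}\lesssim\frac{(\Delta+L+\sigma)\sqrt{\log(e+T)}}{T^{3/8}} .$$

For the lower bounds, fix $L,\Delta,\sigma>0$ and the parameters $N,K,T,\gamma,\eta,\beta$ of PAdaMFed. Let $\mathcal E_1$ be the supremum of $\mathrm{Err}$ over problems satisfying Assumptions 1 and 3. Let $\mathcal E_2\ge\mathcal E_1$ be the supremum under Assumptions 2 and 3.

**Theorem 2.** *There is $T_0=T_0(L,\Delta,\sigma)$ such that the following hold for all $T\ge T_0$ and all $N,\gamma,\eta,\beta$.*

*(a) If $K=1$, then $\mathcal E_1\gtrsim\sigma^{1/4}(L\Delta/T)^{3/8}$.*

*(b) If $K\ge2$, then $\min\{K\mathcal E_1,\ \mathcal E_1+L\eta(K-1)\}\gtrsim(L\Delta\sigma/T)^{1/3}$.*

*(c) If $K=1$, then $\mathcal E_2\gtrsim(L\Delta\sigma/T)^{1/3}(\log T)^{-1/6}$.*

*(d) If $K\ge2$ and $\beta=1$, then $\mathcal E_1\gtrsim\min\{\sigma,\sqrt{L\Delta}\}$.*

**Theorem 3.** *Let Assumptions 1 and 3 hold. With $\gamma=T^{-1/2}$, $\eta=\gamma/K$ and $M\ge T$, PAdaMFed-PN satisfies*

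$$\mathrm{Err}\lesssim\frac{(\Delta+L+\sigma)\log^{5/2}(e+T)}{\sqrt T}.$$

**Remark 1.** Let $K=1$ and $a=\sqrt{L\Delta/T}$. Choose $\gamma=a/L$, $\beta=\sqrt{a/\sigma}$ and $N\ge\sigma^2/a^2$. For large $T$, Theorem 1 gives $\mathrm{Err}\lesssim\sigma^{1/4}a^{3/4}\sqrt{\log T}$. By Theorem 2(a), the round complexity for small $\epsilon$ is therefore

$$\tilde\Theta\big(L\Delta\,\sigma^{2/3}\epsilon^{-8/3}\big).$$

This tuning uses $\tilde{\mathcal O}(\epsilon^{-16/3})$ samples, and we do not claim that its number of clients is minimal. Theorem 3 with $M=\Theta(T)$ uses $\tilde{\mathcal O}(\epsilon^{-4})$ samples.

**Remark 2.** Theorem 2(b) covers every local stepsize when $K$ is fixed. It also covers arbitrarily growing $K$ when $\eta K=o(T^{-1/3})$, which includes the published choice $\eta K=T^{-1/2}$. In both cases the $\mathcal O(\epsilon^{-3})$ bound of Yan et al. (2025, Theorem 1) cannot be improved.

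**Remark 3.** Yan et al. observe that normalized SCAFFOLD ($\beta=1$) performs poorly, and attribute this to the loss of gradient magnitudes. Theorem 2(d) proves that it fails in the worst case for $K\ge2$. However, Theorem 1 with $\beta=1$ shows that pairing alone restores convergence, although magnitudes are still discarded.

### 4.2 Proof Sketch

With pairing, each local direction is close to $p+Z$. Here $p$ approximates the momentum, and $Z$ is a difference of two i.i.d. vectors. The mean of $n(p+Z)$ is a subgradient of

$$\Psi(p)=\mathbb E\|Z+p\|-\mathbb E\|Z\| ,$$

which is half the energy distance between a distribution and its translate by $p$.

Symmetry of $Z$ would not be enough: if $Z=\pm1$, then $\Psi$ vanishes on $[-1,1]$. A difference of i.i.d. vectors also has a nonnegative characteristic function. From this we show, in every dimension, that $\Psi$ has no flat region and that its gradient is aligned with $p$ up to a logarithm.

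The quantity $f+(\gamma/\beta)\Psi$ then serves as a Lyapunov function and bounds the momentum. Summation by parts transfers the bound to the true gradient. The cost is the product of speed and momentum, which alignment controls.

**Intuition on the exponents.** Ignore $L,\Delta,\sigma$. Momentum can carry the iterates across a corrugated slope, which forces $\beta T\gtrsim\epsilon^{-2}$.

- For $K\ge2$, skewed noise biases the *direction* of $u^t$ unless $\beta\lesssim\epsilon$. Hence $T\gtrsim\epsilon^{-3}$.
- For $K=1$, only the *length* of $u^t$ is unreliable. Strong noise shortens it, forcing $\gamma T\gtrsim\beta\epsilon^{-2}$. Zero noise leaves it at $1$, forcing $\gamma\lesssim\epsilon\sqrt\beta$. Together these give $T\gtrsim\epsilon^{-8/3}$.
- Renormalization fixes the length and leaves $T\approx\epsilon^{-2}$.

### 4.3 Comparisons with Prior Work

Table 1: Round complexity with the number of clients chosen freely.

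| Algorithm | Smoothness | Rounds | Source |
|---|---|---|---|
| PAdaMFed | standard | $\mathcal O(\epsilon^{-3})$ | Yan et al. (2025) |
| NBCLT (clipping) | standard | $\mathcal O(\epsilon^{-2})$ | Pan et al. (2026) |
| PAdaMFed, fixed $K\ge2$ | either | $\Omega(\epsilon^{-3})$ | Theorem 2(b) |
| PAdaMFed, $K=1$ | standard | $\tilde\Omega(\epsilon^{-3})$ | Theorem 2(c) |
| PAdaMFed, $K=1$ | sample-wise | $\tilde\Theta(\epsilon^{-8/3})$ | Theorems 1, 2(a) |
| PAdaMFed-PN, any $K$ | sample-wise | $\tilde{\mathcal O}(\epsilon^{-2})$ | Theorem 3 |

**Comparison with clipping.** Pan et al. compare upper bounds. Theorem 2 turns their comparison into a polynomial separation between NBCLT and PAdaMFed. Theorem 3 matches NBCLT's exponents up to logarithms, under the stronger Assumption 1, so normalizing single stochastic gradients is not itself the obstacle.

**Comparison with other normalized methods.** The variance-reduced version of PAdaMFed has a stated bound of $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-3})$ samples. It evaluates each sample at two points, whereas all methods here evaluate each sample once. Pan et al. also list $\mathcal O(\epsilon^{-3})$ rounds for two federated Muon methods and $\mathcal O(\epsilon^{-8/3})$ for the asynchronous method AdaMasFL. We do not analyze those algorithms.

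## 5 Conclusions

Clients and local steps are not interchangeable in PAdaMFed. A second local step destroys a symmetry and raises the communication exponent from $8/3$ to $3$. Restoring the symmetry and fixing the length of the server step lowers the exponent to $2$. Our results are theoretical and concern full participation, constant stepsizes and the averaged gradient norm. Partial participation remains open, as does the regime in which $K$ grows and $\eta K$ is not small.

## References

- Armacki, Bajović, Jakovetić, Kar (2025). Optimal high-probability convergence of nonlinear SGD under heavy-tailed noise via symmetrization. arXiv.
- Bernstein, Zhao, Azizzadenesheli, Anandkumar (2019). signSGD with majority vote is communication efficient and fault tolerant. ICLR.
- Charles, Garrett, Huo, Shmulyian, Smith (2021). On large-cohort training for federated learning. NeurIPS.
- Chen, Chen, Sun, Wu, Hong (2020). Distributed training with heterogeneous data: bridging median- and mean-based algorithms. NeurIPS.
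- Chen, Liu, Liang, Liu (2024). Lion secretly solves constrained optimization, as Lyapunov predicts. ICLR.
- Cheng, Huang, Wu, Yuan (2024). Momentum benefits non-IID federated learning simply and provably. ICLR.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. ICML.
- Karimireddy et al. (2020). SCAFFOLD: stochastic controlled averaging for federated learning. ICML.
- Maddison, Paulin, Teh, O'Donoghue, Doucet (2018). Hamiltonian descent methods. arXiv.
- Pan, Yang, Yang (2026). NBCLT: parameter-agnostic norm-ball clipped local training. arXiv:2610.17913.
- Steinhaus, Trybuła (1959). On a paradox in applied probabilities. Bull. Acad. Polon. Sci.
- Székely, Rizzo (2013). Energy statistics: a class of statistics based on distances. J. Statist. Plann. Inference.
- Yan, Zhang, Wang, Cao (2025). Problem-parameter-free federated learning. ICLR.

## A Related Works

**Normalization bias.** Cutkosky and Mehta (2020) show that skewed two-point noise defeats normalized SGD and that momentum repairs it. Lemma 6(i) adapts their example. Bernstein et al. (2019) avoid the bias by assuming symmetric unimodal noise, and Chen et al. (2020) reduce it by injecting noise. Server normalization appears in Charles et al. (2021).

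**Symmetrization.** The closest earlier idea is due to Armacki et al. (2025). They deliberately subtract an independent stochastic gradient to symmetrize identically distributed noise with a density. We observe that SCAFFOLD's control variate already does this when $K=1$, and we need no density assumption. Energy distance and its kernel representation are classical (Székely and Rizzo, 2013), as are nontransitive random variables (Steinhaus and Trybuła, 1959).

**Momentum.** Cheng et al. (2024) combine momentum with SCAFFOLD. Lyapunov functions with a general kinetic energy come from Maddison et al. (2018) and Chen et al. (2024). In our setting the kinetic energy is created by the noise and changes with the iterate.

## B Theoretical Analysis of the Upper Bounds

**Lemma 1.** *Let $Z$ be a difference of two i.i.d. vectors, with $\mathbb E\|Z\|\le\mu$. For $b=\|p\|>0$, define $\Psi(p)=\mathbb E\|Z+p\|-\mathbb E\|Z\|$ and $W(b)=\mathbb E\min\{1,b/\|Z\|\}$. Then*

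$$\Psi(p)\gtrsim\frac{b^2}{b+\mu},\qquad bW(b)\lesssim\Psi(p)\log\Big(e+\frac\mu b\Big).$$

*Proof.* For $r\ge0$, let

$$\phi_r(x)=\pi^{-1/2}\int_r^\infty\big(1-e^{-\|x\|^2/s^2}\big)\,ds,$$

so that $\phi_0(x)=\|x\|$. The characteristic function $\varphi$ of $Z$ is nonnegative. Hence, with $w\sim\mathcal N(0,2s^{-2}I)$,

$$\mathbb E e^{-\|Z+p\|^2/s^2}=\mathbb E[\varphi(w)\cos\langle w,p\rangle]\le\mathbb E e^{-\|Z\|^2/s^2}.$$

Every scale $s$ thus contributes nonnegatively to $\Psi$, and $\Psi(p)\ge\mathbb E[\phi_r(Z+p)-\phi_r(Z)]$.

For $r>0$, the radial derivative of $\phi_r$ is $\operatorname{erf}(\|x\|/r)$. Both the radial and tangential eigenvalues of its Hessian are therefore at least $\frac{2}{\sqrt\pi r}e^{-\|x\|^2/r^2}$. Also $\mathbb E\nabla\phi_r(Z)=0$ by symmetry. Taylor's formula gives

$$\Psi(p)\ge\frac{b^2}{e^4\sqrt\pi\,r}\,\mathbb P(\|Z\|\le r)\qquad\text{for all }r\ge b.\tag{3}$$

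Take $r=R:=b+2\mu$ and apply Markov's inequality to obtain the first claim. For the second, (3) gives

$$bW(b)=b^2\int_b^\infty\frac{\mathbb P(\|Z\|\le r)}{r^2}\,dr\lesssim\Psi(p)\log\frac Rb+\frac{b^2}{R},$$

and $b^2/R\lesssim\Psi(p)$. ∎

Write $\nabla_t=\nabla f(\theta^t)$ and $j=(i,k)$, and set $\theta^{-2}=\theta^{-1}=\theta^0$. Let $\mathcal F_t$ be generated by the samples of rounds up to $t$. Define $p^{-1}=p^0=\nabla_0$ and

$$p^t=(1-\beta)^2g^{t-2}+\beta(2-\beta)\nabla_{t-1}\quad(t\ge1),$$

$$Z_j^t=\beta\big[\nabla F(\theta^{t-1};\xi_j^t)-\nabla F(\theta^{t-1};\xi_j^{t-1})\big]\quad(t\ge0).$$

Both $p^t$ and $\theta^{t-1}$ are $\mathcal F_{t-2}$-measurable. Given $\mathcal F_{t-2}$, the $Z_j^t$ are independent, and each is a difference of two i.i.d. vectors. Put $\beta_0=\beta_1=1$ and $\beta_t=\beta$ for $t\ge2$.

**Lemma 2.** *For either paired algorithm and $t\ge0$, let*

$$e_t=\max_j\|g_j^t-p^t-Z_j^t\|,\qquad r^t=p^t-(1-\beta)p^{t-1}-\beta\nabla_t.$$

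*Then $\mathbb E[e_t^2\mid\mathcal F_{t-2}]\le(4\beta_t\nu)^2$ and $\mathbb E\|r^t\|\le5\beta_t\nu$.*

*Proof.* Server steps have length at most $\gamma$, and local query points lie within $\eta(K-1)$ of $\theta^t$. By Assumptions 1 and 3, both $c^t-\nabla_t$ and $c^t-\nabla_{t-1}$ have root mean square at most $\nu$ given $\mathcal F_{t-1}$.

We have $g_j^t=\beta(X_j^t-X_j^{t-1})+h^t$, where $h^t=\beta c^{t-1}+(1-\beta)g^{t-1}$. By Assumption 1, the first term is within $2\beta\nu$ of $Z_j^t$. Moreover $h^0-p^0=c^{-1}-\nabla_0$, and $h^t-p^t=\beta(2-\beta)(c^{t-1}-\nabla_{t-1})$ for $t\ge1$. This proves the first claim.

Next, $r^0=0$ and $\mathbb E\|g^0-p^0\|\le\nu$. For $t\ge1$,

$$g^t-p^t=\beta(1-\beta)(c^{t-1}-\nabla_{t-1})+\beta(c^t-\nabla_{t-1}),$$

$$r^t=(p^t-g^t)-(1-\beta)(p^{t-1}-g^{t-1})+\beta(c^t-\nabla_t).$$

The triangle inequality gives the second claim. ∎

For each client, apply Lemma 1 to $\beta[\nabla F(\theta^{t-1};\xi_i)-\nabla F(\theta^{t-1};\xi_i')]$, holding $\theta^{t-1}$ fixed. Let $\Psi_t$ and $W_t$ be the averages of the resulting functions over clients. They satisfy Lemma 1 with $\mu=2\beta\sigma$. In particular,

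$$\|p\|\lesssim\Psi_t(p)+\sqrt{\beta\sigma\Psi_t(p)}.\tag{4}$$

Let $D_t=\mathbb E\Psi_t(p^t)\ge0$. The next two lemmas hold in the setting of Theorem 1 and are proved in Sections B.1 and B.2.

**Lemma 3.** $\ \beta^{-1}D_{T-1}+\sum_{t=-1}^{T-2}D_t\lesssim TA$.

**Lemma 4.** $\ \sum_{t=0}^{T-1}\mathbb E[\|u^t\|\,\|p^t\|]\lesssim\lambda TA$.

**Proof of Theorem 1.** Fix $\delta>0$, and let $\chi^t$ be the projection of $\nabla_t/\delta$ onto the unit ball. Then

$$\langle\chi^t,\nabla_t\rangle\ge\|\nabla_t\|-\delta,\qquad\|\chi^{t+1}-\chi^t\|\le L\gamma\|u^t\|/\delta.$$

Substitute $\nabla_t=p^{t-1}+(p^t-p^{t-1}-r^t)/\beta$ and sum by parts over $0\le t<T$:

$$\sum_t\|\nabla_t\|\le T\delta+\sum_t\|p^{t-1}\|+\frac{\|p^{-1}\|+\|p^{T-1}\|+\sum_t\|r^t\|}{\beta}+\frac{L\gamma}{\beta\delta}\sum_t\|u^t\|\|p^t\|.$$

Take expectations and divide by $T$. We use (4), Jensen's inequality, Lemmas 2–4, $\|p^{-1}\|\le\sqrt{2L\Delta}$ and $\beta T\ge1$ to obtain

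$$\mathrm{Err}\lesssim\delta+A+\sqrt{\beta\sigma A}+\frac{\lambda L\gamma A}{\beta\delta}.$$

Optimizing $\delta$ proves the general bound. For the stated stepsizes, take $\nu=(2L+\sigma)/\sqrt T$. Then $A\lesssim(\Delta+L+\sigma)/\sqrt T$ and $\lambda\le\log(e+T)$. ∎

### B.1 Proof of Lemma 3

Let $q=(1-\beta)p^{t-1}$. Since $n(v)$ is a subgradient of the norm at $v$,

$$\langle n(g_j^t),p^t-q\rangle\ge\|g_j^t\|-\|g_j^t-p^t+q\|\ge\|Z_j^t+p^t\|-\|Z_j^t+q\|-2e_t.$$

Averaging over $j$ and conditioning on $\mathcal F_{t-2}$ gives

$$\mathbb E\langle u^t,p^t-q\rangle\ge D_t-\mathbb E\Psi_t(q)-8\beta_t\nu.$$

The function $\Psi_t$ is convex and vanishes at $0$. Assumption 1 gives $|\Psi_t-\Psi_{t-1}|\le4\beta L\gamma$. Thus $\mathbb E\Psi_t(q)\le(1-\beta)D_{t-1}+4\beta\nu$. Since $p^t-q=\beta\nabla_t+r^t$,

$$\beta\,\mathbb E\langle u^t,\nabla_t\rangle\ge D_t-(1-\beta)D_{t-1}-17\beta_t\nu.$$

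Smoothness of $f$ gives $\sum_t\mathbb E\langle u^t,\nabla_t\rangle\le\Delta/\gamma+L\gamma T/2$. Summing, we find

$$\frac{D_{T-1}}\beta+\sum_{t=-1}^{T-2}D_t\le\frac\Delta\gamma+\frac{D_{-1}+34\nu}{\beta}+18\nu T.$$

The claim follows from $D_{-1}\le\|\nabla_0\|\le\sqrt{2L\Delta}$ and $\beta T\ge1$. ∎

### B.2 Proof of Lemma 4

Condition on $\mathcal F_{t-2}$, and assume $b=\|p^t\|>0$. Define

$$\bar n=\frac1M\sum_jn(Z_j^t),\qquad\widehat W=\frac1M\sum_j\min\Big\{1,\frac b{\|Z_j^t\|}\Big\}.$$

We have $\|n(z+v)-n(z)\|\le2\min\{1,\|v\|/\|z\|\}$. Hence

$$\|u^t\|\le\|\bar n\|+4\widehat W\qquad\text{whenever }e_t\le b.\tag{5}$$

If $e_t>b$, then $b\|u^t\|\le e_t$. By symmetry and independence, $\bar n$ has conditional second moment at most $1/M$. Therefore

$$\mathbb E[b\|u^t\|\mid\mathcal F_{t-2}]\le b/\sqrt M+4bW_t(b)+4\beta_t\nu.$$

By (4), $b/\sqrt M\lesssim\Psi_t(p^t)+\beta\sigma/M\le\Psi_t(p^t)+\beta\nu$. If $b\le\beta\nu$, then $bW_t(b)\le\beta\nu$. Otherwise Lemma 1 gives $bW_t(b)\lesssim\lambda\Psi_t(p^t)$. Sum over $t$ and apply Lemma 3. ∎

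### B.3 Proof of Theorem 3

Take $\nu=(2L+\sigma)/\sqrt T$, so that $\lambda\le\log(e+T)$. We may assume that $T$ exceeds a large absolute constant, because always $\|\nabla_t\|\le\sqrt{2L\Delta}+L\sqrt T$.

Here $p^t=\nabla_{t-1}$. Condition on $\mathcal F_{t-2}$, and first suppose $b=\|p^t\|\ge\nu$. Put $\psi=\Psi_t(p^t)/b$. Lemma 1 gives $\psi\gtrsim b/(b+\sigma)$ and $W_t(b)\lesssim\lambda\psi$.

On the ball of radius $b$ around $z$, the map $y\mapsto\|y+p^t\|-\|y\|$ has Lipschitz constant at most $4\min\{1,b/\|z\|\}$. When $e_t\le b$, the subgradient inequality therefore yields

$$\langle p^t,u^t\rangle\ge b\widehat\psi-4e_t\widehat W,\qquad\widehat\psi=\frac1{Mb}\sum_j\big(\|Z_j^t+p^t\|-\|Z_j^t\|\big).\tag{6}$$

Each of $\widehat\psi-\psi$, $\widehat W-W_t(b)$ and $\bar n$ has second moment at most $1/M$. Consider the event that all three have size at most $\psi/4$ and that $e_t\le cb/\lambda$, where $c$ is a small absolute constant.

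On this event, (5) and (6) give $\|u^t\|\lesssim\lambda\psi$ and $\langle p^t,u^t\rangle\ge b\psi/2$. Hence $\langle p^t,n(u^t)\rangle\gtrsim b/\lambda$. By Chebyshev's inequality and Lemma 2, the event fails with probability

$$\lesssim\frac1{M\psi^2}+\frac{\lambda^2\nu^2}{b^2}\lesssim\frac1M+\frac{\lambda^2\nu^2}{b^2}.$$

If $b\ge C\lambda^{3/2}\nu$ with $C$ large, this is a sufficiently small multiple of $1/\lambda$. On failure, and for all smaller $b$, use $\langle p^t,n(u^t)\rangle\ge-b$. In every case,

$$\mathbb E[\langle p^t,n(u^t)\rangle\mid\mathcal F_{t-2}]\ge c'b/\lambda-C'\lambda^{3/2}\nu$$

for absolute constants $c',C'>0$. Since $\|\nabla_t-p^t\|\le L\gamma\le\nu$, summing the smoothness inequality gives $\mathrm{Err}\lesssim\lambda\Delta/(\gamma T)+\lambda^{5/2}\nu$. ∎

## C Theoretical Analysis of the Lower Bounds

All instances have identical client distributions, dimension at most four, and $\theta^0=0$. Except in Lemma 6(iii), they have the form $F(\theta;\xi)=f(\theta)+\langle\xi,\theta\rangle$, so Assumption 1 holds.

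**Lemma 5.** *Let $\epsilon\ge\mathcal E_1$. Suppose that $J$ intervals $[y_l,y_l+\epsilon/L]$ cover $\{0,\eta,\dots,(K-1)\eta\}$ and that $J\epsilon\le\sqrt{L\Delta}/100$. Then:*

*(i) $\gamma T\ge\Delta/(12\epsilon)$ and $\gamma T\ge\beta\sigma\Delta/(72\epsilon^2)$.*

*(ii) $L\gamma\le12J\epsilon$.*

*(iii) $\beta T\ge10^{-4}L\Delta/(J^3\epsilon^2)$.*

*(iv) If $K=J=1$, then $L\gamma\le54\epsilon\sqrt\beta$.*

**Lemma 6.** *Let $T\ge8$ and $\beta T\ge250\log T$. There is an absolute constant $C_0$ such that:*

*(i) $\mathcal E_1\gtrsim\min\{\sigma\sqrt{\beta/M},\sqrt{L\Delta}\}$.*

*(ii) If $K\ge2$ and $\beta M\ge10^5$, then $\mathcal E_1\gtrsim\min\{\beta\sigma,\sqrt{L\Delta}\}$.*

*(iii) If $K=1$, $\beta N\ge C_0\log T$ and $\gamma T\ge8\sqrt{\Delta/L}$, then $\mathcal E_2\gtrsim\min\{\beta\sigma,\sqrt{L\Delta}\}$.*

**Proof of Theorem 2.** For (a), take $\epsilon=\mathcal E_1$ and $J=1$. For large $T$ we may assume $\epsilon\le\sqrt{L\Delta}/100$. Parts (i) and (iv) of Lemma 5 give $\epsilon^3\gtrsim\sqrt\beta\,\sigma L\Delta/T$. Part (iii) then gives $\epsilon^4\gtrsim\sigma(L\Delta/T)^{3/2}$.

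For (b), take $(J,\epsilon)$ to be either $(K,\mathcal E_1)$ or $(1,\mathcal E_1+L\eta(K-1))$. For (c), take $(1,\mathcal E_2)$. We may assume $J\epsilon\le(L\Delta\sigma/T)^{1/3}$, so Lemma 5 applies for large $T$. Parts (i) and (ii) give $J\epsilon^2\ge L\Delta/(144T)$. Hence

$$J^3\epsilon^2=\frac{(J\epsilon)^4}{J\epsilon^2}\le144\,(L\Delta\sigma^4/T)^{1/3}.$$

For $T\ge T_0$, part (iii) now gives $\beta T\ge250\log T$, and part (i) gives $\gamma T\ge8\sqrt{\Delta/L}$.

Apply Lemma 6, using its part (i) when $\beta M$ is below the relevant threshold. For large $T$, the alternative $\epsilon\gtrsim\sqrt{L\Delta}$ is impossible. We obtain $\epsilon\gtrsim\beta\sigma$ in case (b) and $\epsilon\gtrsim\beta\sigma/\sqrt{\log T}$ in case (c). Substituting Lemma 5(iii) proves both.

Part (d) is Lemma 6(i)–(ii) with $\beta=1$. ∎

### C.1 Proof of Lemma 5

In each part, a violation of the claim produces an instance with $\mathrm{Err}>\epsilon$.

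**(i)** Work in $\mathbb R\times\mathbb R^3$, with $f$ depending only on the first coordinate $x$. Let $G=3\epsilon$. Set $f'=-G$ up to $x=\Delta/(2G)$, and then raise $f'$ to $0$ with slope $L$. The gap is $\Delta/2+G^2/(2L)\le\Delta$.

Let $\xi$ be uniform on the sphere of radius $\sigma$ in $\mathbb R^3$. The first coordinate of $g_i^{t,k}$ has size at most $2G$. The remaining coordinates equal $\beta\xi_i^{t,k}+v$, where $v$ depends only on earlier rounds. Newton's shell theorem gives $\mathbb E\|\beta\xi+v\|^{-1}\le1/(\beta\sigma)$. Thus

$$\mathbb E|x^t|\le\gamma T\min\{1,2G/(\beta\sigma)\}.$$

If the right side is at most $\Delta/(4G)$, Markov's inequality gives $\mathrm{Err}\ge G/2>\epsilon$. This proves (i).

The remaining instances are noiseless and one-dimensional. Then $c_i^t=c^t$, and the local direction is $\beta f'(\theta^{t,k})+(1-\beta)g^{t-1}$. As long as all directions are negative, $\theta^{t,k}=\gamma t+\eta k$.

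**(ii)** Suppose $L\gamma>12J\epsilon$. Let $P=\gamma\mathbb Z+\{y_1,\dots,y_J\}$. Set $f'(x)=L\operatorname{dist}(x,P)-3\epsilon$ for $x\ge0$, and $f'(x)=f'(0)$ for $x<0$.

The mean of $\operatorname{dist}(\cdot,P)$ over a period is at least $\gamma/(4J)$, so $f'$ has nonnegative mean. Its negative part integrates to at most $9J\epsilon^2/L\le\Delta$ per period, which bounds the gap. At every point $\gamma t+\eta k$ we have $f'\le-2\epsilon$. All directions therefore stay negative, and $\mathrm{Err}\ge2\epsilon$.

**(iii)** Put

$$H=6J\epsilon,\qquad\omega=\frac{L\gamma}{2H},\qquad a=\frac{5\beta H}{\omega}=\frac{360J^2\beta\epsilon^2}{L\gamma}.$$

By (ii), $\omega\le1$. By (i), $\omega T\ge12$.

*Claim.* If $a\le H$ and $f'(x)=-a-H\sin(Lx/(2H))$ at all points $\gamma t+\eta k$ with $0\le t<T$, then $\mathrm{Err}>\epsilon$.

We show by induction that all directions are negative. Initially $g^{-1}=-a$. Along the asserted trajectory, $c^s=-a-H\operatorname{Im}(ze^{\mathrm i\omega s})$ for a fixed $z$ with $|z|\le1$. Summing a geometric series gives

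$$|g^t+a|\le\frac{2\beta H}{|e^{\mathrm i\omega}-1+\beta|}\le\frac{2\beta H}{\sin\omega}\le\frac{3\beta H}{\omega}.$$

Every local direction is therefore within $4\beta H/\omega<a$ of $-a$, which closes the induction. Finally,

$$\mathrm{Err}\ge\frac1T\sum_{t<T}(a+H\sin\omega t)\sin\omega t\ge\frac H2-\frac{3H}{\omega T}\ge\frac H4>\epsilon.$$

This proves the claim.

Now suppose (iii) fails. Then $a\gamma T\le0.036\Delta/J$, and (i) gives $a\le\epsilon$. Let $Q=\bigcup_l[y_l,\,y_l+\epsilon/L+\gamma T]$ and

$$f'(x)=-\big(a-\tfrac L2\operatorname{dist}(x,Q)\big)_+-H\sin\frac{Lx}{2H}.$$

This derivative is $L$-Lipschitz. The gap is at most $J(a\gamma T+a\epsilon/L+2a^2/L)+4H^2/L\le\Delta$, so the claim applies.

**(iv)** If $L\gamma>54\epsilon\sqrt\beta$, then $a\le L\gamma/8\le H$. Take

$$f'(x)=-a+\frac{4a}\gamma\operatorname{dist}(x,\gamma\mathbb Z)-H\sin\frac{Lx}{2H}.$$

This derivative is $L$-Lipschitz, and its first two terms together have mean zero over a period. The gap is at most $a\gamma+4H^2/L\le162\epsilon^2/L\le\Delta$. Since $K=1$, the query points lie in $\gamma\mathbb Z$, and the claim applies again. ∎

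### C.2 Proof of Lemma 6

We work in one dimension. Let $\bar\xi_i^s$ and $\bar\xi^s$ be the client average and the global average of the noise in round $s$. The noise in $g_i^{t,k}$ is

$$\beta(\xi_i^{t,k}-\bar\xi_i^{t-1})+w^t,\qquad w^t=\sum_{s=-1}^{t-1}\alpha_{t,s}\bar\xi^s.$$

The $\alpha_{t,s}$ are deterministic convex weights, with $\alpha_{t,s}\le2\beta$ for $s\ge0$. The rounds $s\le t-1-m$ have total weight at most $(1-\beta)^m$.

For (i) and (ii), let $f'(x)$ be $G+Lx$ clipped to $[0,G]$, where $G\le\sqrt{L\Delta}$. The gap is $G^2/(2L)$, and true gradients contribute at most $2G$ to any direction. Put $t_0=\lceil\log T/(2\beta)\rceil\le T/250$. It suffices to show that

$$\mathbb P(g_i^{t,k}\ge0)\le0.49\qquad\text{for all }t\ge t_0.\tag{7}$$

Indeed, (7) gives $\mathbb E\theta^t\ge\gamma(0.02(t-t_0)-t_0)\ge0.01\gamma t$ for $t\ge T/2$. Since $\theta^t\le\gamma t$, we get $\mathbb P(\theta^t>0)\ge0.01$, and so $\mathrm{Err}\gtrsim G$.

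**(i)** Take $G=\min\{\sigma\sqrt{\beta/M}/20,\sqrt{L\Delta}\}$ and $q=16G^2/\sigma^2$. Let $\xi=4G(B/q-1)$ with $B\sim\mathrm{Bernoulli}(q)$. This noise has mean zero and variance at most $\sigma^2$.

Let $m=\lceil5/\beta\rceil$. The probability that some $B$ equals $1$ in rounds $t-m,\dots,t$ is at most $(m+1)Mq\le0.28$. Otherwise the noise in $g_i^{t,k}$ equals $-4G+V$, where $V\ge0$ collects the contributions of older rounds. Since $\mathbb EV\le4Ge^{-5}$, we have $\mathbb P(V\ge G)\le0.03$. This proves (7).

**(ii)** Take $G=\min\{\beta\sigma/200,\sqrt{L\Delta}\}$ and $\xi=\sigma(Y-1)$, with $Y$ standard exponential. For $t\ge t_0$,

$$\operatorname{Var}w^t\le\big(2\beta+(1-\beta)^{2t}\big)\frac{\sigma^2}{M}\le\frac{3\beta\sigma^2}{M}.$$

Chebyshev's inequality gives $\mathbb P(w^t>0.04\beta\sigma)\le0.02$. Outside this event, $g_i^{t,k}\ge0$ requires $Y\ge\bar Y-0.05$, where $\bar Y$ averages $K$ further independent exponentials. This has probability at most

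$$e^{0.05}\,\mathbb Ee^{-\bar Y}=e^{0.05}(1+1/K)^{-K}\le\tfrac49e^{0.05}<0.47.$$

This proves (7).

**(iii)** Take $G=\min\{\beta\sigma/100,\sqrt{L\Delta}/5\}$, and let $f'(x)$ be $Lx-G$ clipped to $[-G,G]$. The gap is $G^2/(2L)$.

For $U$ uniform on $[0,1)$, let $\rho(y,U)=\lfloor y+U\rfloor-y$. This variable has mean zero and size at most $1$. At points $x\in(\gamma/N)\mathbb Z$, let the gradient noise be $\sigma\rho(x/(4\gamma),U)$. Interpolate linearly between these points and integrate from $0$ to define $F-f$. Assumptions 2 and 3 hold, and all server iterates lie on this lattice.

These noise variables are nontransitive. Fix $0<h\le1/4$, let $U,U'$ be independent, and let $\tau$ be the fractional part of $y$. The difference $\rho(y+h,U')-\rho(y,U)$ lies in $\mathbb Z-h$, so it is either positive or at most $-h$.

- If $\tau+h<1$, it is positive with probability $(1-\tau)(\tau+h)\le25/64$.
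- If $\tau+h\ge1$, it is positive with probability at most $(1-\tau)+(\tau+h-1)=h$.

In both cases the probability is below $0.4$.

Fix $t\ge1$ and condition on $\mathcal F_{t-2}$, which determines $y=\theta^{t-1}/(4\gamma)$. A positive increment $h=(\theta^t-\theta^{t-1})/(4\gamma)$ has at most $N$ possible values. By Hoeffding's inequality, except with probability $Ne^{-N/200}$, at most $0.45N$ clients have a positive difference, simultaneously for all these values.

The noise vanishes at $\theta^0$, so Azuma's inequality gives $\mathbb P(w^t>\beta\sigma/100)\le e^{-\beta N/40000}$. If $C_0$ is large, then with probability at least $1/2$ neither bad event occurs in any round.

On that event, we show by induction that every server step lies in $[\gamma/10,\gamma]$. Round $0$ is noiseless and moves by $\gamma$. If the preceding step lies in this interval, then $h\in[1/40,1/4]$. True gradients contribute at most $G$ to each direction, so at least $0.55N$ clients have

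$$g_i^{t,0}\le-\frac{\beta\sigma}{40}+\frac{\beta\sigma}{100}+G<0.$$

The next step is therefore at least $\gamma/10$.

For $t\ge T/2$ we conclude that $\theta^t\ge\gamma T/20\ge2G/L$, where $f'=G$. Hence $\mathrm{Err}\gtrsim G$. ∎
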